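\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\numberwithin{equation}{section}

\begin{document}

\title{Local Rademacher Complexity Bounds without Logarithms:\\ Star Numbers and Analytic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For parametric classes, covering numbers give learning rates of order $(\log n)/n$. We determine when the logarithm can be removed. In regression with responses in $[-2,2]$ and an arbitrary input distribution, a class of $[-1,1]$-valued functions has minimax risk $O(1/n)$ if and only if a combinatorial parameter, its weighted star number, is finite. The same condition characterizes logarithm-free local Rademacher complexity bounds, and empirical risk minimization then attains the rate. We prove that the condition holds for every real analytic model with compact parameter and input sets, however singular. This covers every fixed sigmoid or tanh network with bounded weights and inputs. The constant depends only on the model, but is not effective. For classes of finite pseudo-dimension that are closed under shrinking, star numbers give the exact order of the minimax risk. It is $(\log n)/n$ for one ReLU neuron in the plane, and $\sqrt{\log n}/n$ for an explicit algebraic model with four parameters.
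\end{abstract}

\section{Introduction}
A learning algorithm selects a function from a hypothesis class after seeing $n$ noisy examples, and generalization analysis asks how fast its error decreases with $n$. Rates faster than $n^{-1/2}$ come from localization. If the variance of an excess loss is controlled by its expectation, only the functions near the best one matter, and the error is bounded by the fixed point of a local Rademacher complexity~\cite{KP,BBM}.

This complexity is usually estimated through covering numbers. Refining work of Mendelson~\cite{Men}, Lei, Ding and Bi~\cite{LDB} showed that uniform entropy at most $d\log^p(\gamma/\epsilon)$ gives the rate $d\log^pn/n$, even for $p<1$. A smoothly parametrized model has $p=1$, so its rate is at most of order $(\log n)/n$. The logarithm is necessary for some classes~\cite[Theorem 6]{RST} and unnecessary for linear ones. Uniform entropy cannot distinguish the two cases, since it has the same order in both. This leaves a basic question: \emph{which classes can be learned at the rate $1/n$, uniformly over all input distributions?}

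For $\{0,1\}$-valued classes the answer is known. It is given by the star number of Hanneke and Yang~\cite{HY}; see Hanneke~\cite{Han} and Zhivotovskiy and Hanneke~\cite{ZH}. For real-valued classes and a \emph{fixed} input distribution, rates are governed by local entropy~\cite{LeCam,Birge,PN}. Gin\'e and Koltchinskii~\cite{GK} bound the local complexity of VC-type classes through local envelopes. Both quantities must still be controlled for every distribution, including those concentrated where two functions almost agree. Foster et al.~\cite{FRSX} introduced a real-valued star number for contextual bandits. It measures all points on one scale, which does not suffice here (Remark~\ref{rem:weights}). For analytic models, singular learning theory~\cite{Wat} gives asymptotics of order $1/n$ when both the input distribution and the target are fixed. We know of no earlier bound of order $1/n$ for such models that is uniform in both.

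In this paper we answer the question for all bounded real-valued classes, by means of a star number in which each point carries its own scale. There are three main results.
\begin{enumerate}[(1)]
\item The minimax risk in bounded regression is $O(1/n)$ exactly when this number is finite (Theorem~\ref{thm:char}). No convexity or VC-type assumption is made.
\item The number is finite for every real analytic model with compact parameter and input sets (Theorem~\ref{thm:analytic}). Such models are therefore learnable at the rate $1/n$ (Theorem~\ref{thm:rates}).
\item For classes of finite pseudo-dimension that are closed under shrinking, a truncated star number gives the order of the minimax risk (Theorem~\ref{thm:exact}). A fractional power of $\log n$, as allowed in~\cite{LDB}, is the true rate of an explicit algebraic model.
\end{enumerate}

Section~\ref{sec:problem} gives the definitions. Section~\ref{sec:lrc} contains the complexity bounds and the examples, and Section~\ref{sec:gen} derives the learning rates. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes.

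\section{Statement of the problem}\label{sec:problem}
Throughout, $\F$ is a class of at least two functions from $\X$ to $[-1,1]$, and the usual measurability conventions are in force. For a probability measure $Q$ we write $Qf=\int f\,dQ$, $\|f\|_Q=(Qf^2)^{1/2}$ and
\[
B_Q(f_0,\epsilon)=\{f\in\F:\|f-f_0\|_Q\le\epsilon\}.
\]
The empirical measure of an i.i.d.\ sample $X_1,\dots,X_n$ from $P$ is $P_n$. The letters $c,C$ denote positive absolute constants, and $c(\cdot)$ denotes a constant depending only on its arguments. We say that $\F$ is \emph{closed under shrinking} if $\lambda\F\subseteq\F$ for all $0<\lambda\le1$. The pseudo-dimension of $\F$ is the VC dimension of its family of subgraphs.

\begin{definition}[Covering number and doubling dimension]
$\Nc(\epsilon,\G,Q)$ is the least number of $\|\cdot\|_Q$-balls of radius $\epsilon$ that cover $\G$. The doubling dimension $D=D(\F)$ is the supremum of $\log|S|$ over all finitely supported $Q$, all $f_0\in\F$, all $\epsilon>0$, and all $S\subseteq B_Q(f_0,\epsilon)$ whose pairwise distances exceed $\epsilon/2$.
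\end{definition}

\begin{definition}[Local Rademacher complexity]
Let $\sigma_i$ be independent random signs, $R_ng=\frac1n\sum_{i=1}^n\sigma_ig(X_i)$ and $R_n\G=\sup_{g\in\G}R_ng$. We set
\[
\psi_n(r)=\sup_P\sup_{f_0\in\F}\E R_n\{f-f_0:f\in\F,\ P(f-f_0)^2\le r\}.
\]
\end{definition}

\begin{definition}[Minimax risk]
$M_n=M_n(\F)=\inf_{\hat f}\sup\E\|\hat f-f\|_P^2$. The infimum is over all estimators based on $n$ examples. The supremum is over all laws of $(X,Y)$ such that $|Y|\le2$ and $\E[Y|X]=f(X)$ for some $f\in\F$, and $P$ is the law of $X$.
\end{definition}

Our aim is to decide when $M_n=O(1/n)$, and when the bound
\begin{equation}\label{eq:param}
\psi_n(r)\le\sqrt{\frac{Kr}{n}}+\frac Kn\qquad\text{for all }r>0
\end{equation}
holds with $K$ independent of $n$. The answer is given by the following notion.

\begin{definition}[Weighted star number]
A \emph{star of size $k$} consists of a center $f_0\in\F$, functions $f_1,\dots,f_k\in\F$ and points $x_1,\dots,x_k\in\X$ such that the \emph{heights} $h_j=|f_j(x_j)-f_0(x_j)|$ are positive and
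\begin{equation}\label{eq:star}
\sum_{j\ne i}\frac{(f_i(x_j)-f_0(x_j))^2}{h_j^2}\le\frac14,\qquad i=1,\dots,k.
\end{equation}
Its \emph{cost} is $\sum_jh_j^{-2}$. Let $s(u)$ be the largest size of a star of cost at most $u$, or $0$ if there is none. The \emph{weighted star number} of $\F$ is $s=\sup_us(u)$.
\end{definition}

The points of a star are necessarily distinct, and every subset of its indices gives a star. We have $s\ge1$, $s(u)\le4u$ and $D\ge\log2$. Multiplying a class by a nonzero constant does not change $s$. For $\{0,1\}$-valued classes, $s$ is the star number of~\cite{HY}.

\section{Estimating local Rademacher complexities}\label{sec:lrc}
We first show that stars control the envelope of a ball, then its covering numbers, and hence its Rademacher complexity. We then estimate the star numbers of concrete models.

\subsection{Local Rademacher complexity bounds}
The first lemma is a real-valued version of the relation between the star number and the disagreement coefficient~\cite{HY,FRSX}.

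\begin{lemma}\label{lem:envelope}
Let $Q$ be finitely supported, $S\subseteq B_Q(f_0,\epsilon)$ and $F=\sup_{f\in S}|f-f_0|$. Then
\[
QF^2\le\big(32\,s(\epsilon^{-2})+16\big)\epsilon^2.
\]
\end{lemma}

For binary classes the star number dominates the VC dimension, so an entropy bound follows at once. This route is closed for real-valued classes, where $s=1$ is compatible with infinite pseudo-dimension (Remark~\ref{rem:weights}). We use a coding argument instead. Put
\[
\kappa(s)=s\log(2s)\log\log(16s).
\]

\begin{lemma}\label{lem:doubling}
If $s<\infty$, then $D\le C\kappa(s)$.
\end{lemma}

\begin{theorem}[Main theorem]\label{thm:main}
For every $n\ge1$, Eq.~\eqref{eq:param} holds
\begin{enumerate}[(a)]
\item with $K=CD$ if $D<\infty$, and hence with $K=C\kappa(s)$ if $s<\infty$;
\item with $K=Cd\log(2+s(n))$ if $\F$ has pseudo-dimension $d<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
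For a class of pseudo-dimension $d$, Corollary 1 of~\cite{LDB} gives Eq.~\eqref{eq:param} with $K$ of order $d\log n$. Part (b) is never worse in order, since $s(n)\le4n$. Theorem~\ref{thm:char} will show that $s<\infty$ is also necessary for a bounded $K$.
\end{remark}

\begin{remark}\label{rem:weights}
Unequal heights are essential. Consider the steps $\lambda\mathbf 1[x\ge a]$ with $\lambda,a,x\in[0,1]$. A star with equal heights has at most four points, since each must be the first or last point on its side of the jump of $f_0$. However, for any $x_1<\dots<x_k$ the functions $f_0=0$ and $f_j=3^{j-k}\mathbf 1[x\ge x_j]$ form a star. Thus $s(n)\ge c\log n$, and Theorem~\ref{thm:exact} gives $M_n\ge c\log\log n/n$ for large $n$. An iterated logarithm of this kind is known for fixed designs~\cite{GHZ}.

In the other direction, the functions $f_l(x)=4^{-l}x_l$ on $\{-1,1\}^{\N}$ have infinite pseudo-dimension. For $l<m$ the function $|f_l-f_m|$ lies everywhere between $\frac344^{-l}$ and $\frac544^{-l}$. A star of size two would therefore have a term of at least $(3/5)^2$ in Eq.~\eqref{eq:star}, so $s=1$.
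\end{remark}

\subsection{Some examples}
We call $\F=\{G(\cdot,\theta):\theta\in\Theta\}$ an \emph{analytic model} if $\X\subset\R^q$ and $\Theta\subset\R^W$ are compact and $G$ is real analytic on a neighborhood of $\X\times\Theta$.

\begin{theorem}\label{thm:analytic}
Every analytic model has finite weighted star number. In particular, it satisfies Eq.~\eqref{eq:param} with $K$ independent of $n$.
\end{theorem}

\begin{remark}
Neither identifiability nor a nondegenerate Jacobian is assumed. After the output is normalized to $[-1,1]$, the theorem applies to any fixed network with bounded weights and inputs that is built from sigmoid, tanh, softplus, GELU or softmax units. It also applies to Gaussian radial basis function networks with bounded parameters and widths bounded away from zero. The proof uses compactness and gives no explicit value of $K$.
\end{remark}

The next two examples show that neither analyticity nor compactness can be dropped. Both classes are closed under shrinking. Both are semialgebraic, and so have finite pseudo-dimension~\cite{GJ}.

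\begin{proposition}\label{prop:relu}
Let $\X$ be the unit disk in $\R^2$ and $\F=\{x\mapsto(\langle w,x\rangle-b)_+:\|w\|_2\le1,\ 0\le b\le1\}$. Then $\log s(n)\asymp\log n$ as $n\to\infty$.
\end{proposition}

\begin{proposition}\label{prop:sqrt}
For $(v,\delta)=(v_1,v_2,\delta)\in\R^3\setminus\{0\}$ put
\[
\Gamma(v,\delta)=\frac{v_2-v_1^3+\delta^3}{\sqrt{v_1^6+v_2^2+\delta^6}}.
\]
Let $\X=[0,1]^2$ and $\F=\{x\mapsto\lambda\Gamma(x-a,\delta):a\in[0,1]^2,\ 0<\delta\le\frac12,\ 0\le\lambda\le\delta\}$. Then $\log s(n)\asymp\sqrt{\log n}$ as $n\to\infty$.
\end{proposition}

\section{Applications to generalization analysis}\label{sec:gen}
Let $\ell(\cdot,y)$ be $L$-Lipschitz on $[-1,1]$ for each $y$, and let $\Ec(f)=\E\ell(f(X),Y)$. An \emph{empirical risk minimizer} is any $\hat f_n\in\F$ whose empirical error is within $1/n$ of the infimum over $\F$. We use the variance-expectation condition in the following form: for some $f^*\in\F$,
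\begin{equation}\label{eq:bern}
P(f-f^*)^2\le B\big(\Ec(f)-\Ec(f^*)\big)\qquad\text{for all }f\in\F.
\end{equation}

\begin{lemma}\label{lem:erm}
Suppose that Eq.~\eqref{eq:bern} holds, and that Eq.~\eqref{eq:param} holds at sample size $n$ with $K\ge1$. Then for each $t>0$, with probability at least $1-e^{-t}$,
\[
\Ec(\hat f_n)-\Ec(f^*)\le c(B,L)\,\frac{K+t}{n}.
\]
Moreover, Eq.~\eqref{eq:param} with $K\ge1$ by itself implies $M_n\le CK/n$.
\end{lemma}

\begin{theorem}\label{thm:char}
The following are equivalent.
\begin{enumerate}[(i)]
\item The weighted star number $s$ is finite.
\item The doubling dimension $D$ is finite.
\item Eq.~\eqref{eq:param} holds with $K$ independent of $n$.
\item $\E\Ec(\hat f_n)-\Ec(f^*)\le c(\F,B,L)/n$ for all $n$, all $L$-Lipschitz losses and all distributions satisfying Eq.~\eqref{eq:bern}.
\item $M_n=O(1/n)$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:twosided}
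c\log(2+s)\le\sup_nnM_n\le Cs\log(2s)\log\log(16s).
\end{equation}
There are classes with arbitrarily large finite $s$ for which $\sup_nnM_n\le C\log s$, and others for which $\sup_nnM_n\ge cs\log s$.
\end{theorem}

When $s$ is infinite, the growth of $s(n)$ measures the loss.

\begin{theorem}\label{thm:exact}
Let $\F$ have pseudo-dimension $d<\infty$, and let $n$ be large enough that $s(n)\ge1$. Then
\[
c\log(2+s(n))\le\max_{m\le n}mM_m\le Cd\log(2+s(n)).
\]
If $\F$ is closed under shrinking, the same bounds hold for $nM_n$. Least squares attains the upper bound. In particular, $M_n\asymp(\log n)/n$ for the class in Proposition~\ref{prop:relu}, and $M_n\asymp\sqrt{\log n}/n$ for the class in Proposition~\ref{prop:sqrt}.
\end{theorem}

For analytic models we can also treat misspecified regression. Audibert's two-step estimator~\cite{Aud} computes a least squares solution $\hat g$ in $\F$, and then a least squares solution $\tilde f_n$ in $\{\lambda\hat g+(1-\lambda)f:f\in\F,\ 0\le\lambda\le1\}$.

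\begin{theorem}\label{thm:rates}
Let $\F$ be an analytic model, $n\ge1$ and $t>0$.
\begin{enumerate}[(a)]
\item For every $L$-Lipschitz loss and every distribution satisfying Eq.~\eqref{eq:bern}, with probability at least $1-e^{-t}$,
\[
\Ec(\hat f_n)-\Ec(f^*)\le c(\F,B,L)\,\frac{1+t}{n}.
\]
\item For the square loss and every distribution with $|Y|\le2$,
\[
\E\Ec(\tilde f_n)-\min_{f\in\F}\Ec(f)\le\frac{c(\F)}{n}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For these models, the entropy bounds of~\cite{LDB} and~\cite[Theorem 3]{RST} give the order $(\log n)/n$ in (a) and (b), respectively. Their constants are explicit, so our improvement concerns the dependence on $n$ only.

The variance-expectation condition in~\cite{LDB} is $Pg^2\le BPg$ for the excess losses $g$, which is weaker than Eq.~\eqref{eq:bern}. It suffices in (a) when the labels lie in a compact subset of $\R$ and $\ell$ is analytic, with a constant that also depends on $\ell$ and on that set. Indeed, the loss class is then a multiple of an analytic model, and Lemma~\ref{lem:bbm} applies with $T(g)=Pg^2$.
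\end{remark}

\section{Proofs}\label{sec:proofs}
\subsection{Proofs on general local Rademacher complexity bounds}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Since $Q$ has finite support, it suffices to treat finite $S$. Put $\vartheta=QF^2/\epsilon^2$ and $m=\lfloor\vartheta/16\rfloor$. We may assume $m\ge1$. Draw $x_1,\dots,x_m$ independently from the probability measure $F^2Q/(\vartheta\epsilon^2)$. Choose $f_j\in S$, depending only on $x_j$, such that $h_j:=|f_j-f_0|(x_j)=F(x_j)$. For $i\ne j$,
\[
\E\Big[\frac{(f_i-f_0)^2(x_j)}{h_j^2}\,\Big|\,x_i\Big]=\frac{Q(f_i-f_0)^2}{\vartheta\epsilon^2}\le\frac1\vartheta,
\qquad \E h_j^{-2}\le\frac1{\vartheta\epsilon^2}.
\]
Call $i$ good if it satisfies the inequality in Eq.~\eqref{eq:star} and $h_i^{-2}\le4/(\vartheta\epsilon^2)$. By Markov's inequality, each of these requirements fails with probability at most $1/4$. Some outcome therefore has at least $m/2$ good indices. They form a star of cost at most $4m/(\vartheta\epsilon^2)\le\epsilon^{-2}$. Hence $m\le2s(\epsilon^{-2})$, and the claim follows from $\vartheta<16(m+1)$.
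\end{proof}

In the next proof we identify each function by its rounded values at $O(s)$ points. The idea is related to the teaching sets used in~\cite{HY}, and the sampling in Step 2 is modeled on Clarkson's algorithm~\cite{Cla}.

\begin{proof}[Proof of Lemma~\ref{lem:doubling}]
Let $S\subseteq B_Q(f_0,\epsilon)$ be finite, with $|S|\ge2$ and pairwise distances exceeding $\epsilon/2$. Let $F=\max_{f\in S}|f-f_0|$ and $\mu=F^2Q/QF^2$. Lemma~\ref{lem:envelope} gives $QF^2\le48s\epsilon^2$. We say that a subset $T$ of the support of $\mu$ \emph{identifies $f\in S$ at level $\beta$} if every other $f'\in S$ satisfies $|f'-f|\ge\beta F$ at some point of $T$.

\emph{Step 1: a common identifying set.} Put $\beta_0=(384s)^{-1/2}$. For distinct $f,f'\in S$, the function $g=|f-f'|/F$ satisfies $g\le2$ and $\mu g^2\ge2\beta_0^2$. Hence $\mu\{g\ge\beta_0\}\ge\beta_0^2/4$. A sample of $m=\lceil8\beta_0^{-2}\log|S|\rceil$ points from $\mu$ misses this set with probability at most $|S|^{-2}$. By a union bound, some set $T_0$ with $|T_0|\le m$ identifies every $f\in S$ at level $\beta_0$.

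\emph{Step 2: shrinking an identifying set.} Suppose that $T$ identifies $f$ at level $\beta$ and $|T|>4s$. We claim that some $T'\subseteq T$ with $|T'|\le2\sqrt{s|T|}$ identifies $f$ at level $\beta'=\beta/(2\sqrt s)$.

Let $U$ contain each point of $T$ independently with probability $\pi=\sqrt{s/|T|}$. Call $x\in T$ \emph{essential} if there is $f'\in S$ with
\[
|f'-f|(x)\ge\beta F(x)\qquad\text{and}\qquad|f'-f|<\beta'F\ \text{ on }U\setminus\{x\}.
\]
Any $s+1$ essential points of $U$ would form a star with center $f$, because each sum in Eq.~\eqref{eq:star} would be at most $s(\beta'/\beta)^2=1/4$. So $U$ contains at most $s$ essential points. Whether $x$ is essential is independent of whether $x\in U$. The expected number of essential points in $T$ is therefore at most $s/\pi$.

Let $T'$ consist of $U$ and all essential points, so that $\E|T'|\le\pi|T|+s/\pi=2\sqrt{s|T|}$. Let $f'\ne f$. Either $|f'-f|\ge\beta'F$ somewhere on $U$, or every point of $T$ where $|f'-f|\ge\beta F$ is essential. Thus $T'$ always identifies $f$ at level $\beta'$, and the claim follows.

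\emph{Step 3: counting.} Each application of Step 2 replaces $|T|/(4s)$ by at most its square root. Start from $T_0$ and apply it at most $J=\lceil\log_2\log_2m\rceil$ times. For each $f\in S$ we obtain a set $T_f\subseteq T_0$ with $|T_f|\le8s$ that identifies $f$ at level $\beta=\beta_0(2\sqrt s)^{-J}$. Encode $f$ by the set of pairs
\[
\Big(x,\Big\lfloor\frac{f(x)-f_0(x)}{\beta F(x)}\Big\rfloor\Big),\qquad x\in T_f.
\]
Two functions with the same code differ by less than $\beta F$ on $T_f$, so they are equal. Each integer takes at most $3/\beta$ values, so $|S|\le(1+3m/\beta)^{8s}$. That is,
\[
\log|S|\le Cs\big(\log m+\log(2s)\log\log m\big),\qquad m\le Cs\log|S|.
\]
These inequalities first give $\log|S|\le Cs^2$, and so $m\le Cs^3$. Substituting this back yields $\log|S|\le C\kappa(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We pass from the true radius to the empirical radius as in~\cite{Men,LDB}. Fix $P$ and $f_0$, and put
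\[
\G=B_P(f_0,\sqrt r)-f_0,\qquad\psi=\E R_n\G,\qquad\rho^2=\frac1n+\sup_{g\in\G}P_ng^2.
\]
Then $\G\subseteq B_{P_n}(f_0,\rho)-f_0$. Let $K_0=D$ in case (a) and $K_0=d\log(2+s(n))$ in case (b). We claim that
\begin{equation}\label{eq:local}
\log\Nc(\epsilon,\G,P_n)\le CK_0\log(2\rho/\epsilon),\qquad0<\epsilon\le\rho.
\end{equation}
In case (a), a maximal separated set covers any ball of $\F$ by at most $e^D$ balls of half the radius, and we iterate. In case (b), we have $\rho^{-2}\le n$. By Lemma~\ref{lem:envelope}, the envelope of $\G$ has $\|\cdot\|_{P_n}$-norm at most $\rho\sqrt{32s(n)+16}$. Lemma~\ref{lem:vc} then gives Eq.~\eqref{eq:local}.

Lemma~\ref{lem:dudley} and Eq.~\eqref{eq:local} yield $\psi\le C\sqrt{K_0/n}\,\E\rho$. The square function is $4$-Lipschitz on $[-2,2]$, so Lemma~\ref{lem:contraction} gives $\E\rho^2\le n^{-1}+r+8\psi$. Therefore
\[
\psi\le C\sqrt{K_0/n}\,\sqrt{n^{-1}+r+8\psi}.
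\]
Since $K_0\ge\log2$, solving for $\psi$ gives Eq.~\eqref{eq:param} with $K=CK_0$. The last assertion of (a) follows from Lemma~\ref{lem:doubling}.
\end{proof}

\subsection{Proofs on explicit bounds}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Suppose that there are arbitrarily large stars. We will find a sequence of stars of growing size in which a bounded number of the functions $|f_i-f_0|$ dominate all the others. This will contradict Eq.~\eqref{eq:star}.

\emph{Step 1: localization.} For each $\nu$, cover $\X\times\Theta$ by finitely many sets of diameter $1/\nu$. By the pigeonhole principle, there is a star of size $\nu$ whose pairs $(x_{\nu,i},\theta_{\nu,i})$, $1\le i\le\nu$, all lie in one of these sets. Let $\theta_{\nu,0}$ be the parameter of its center. Along a subsequence, $\theta_{\nu,0}$ converges, and $(x_{\nu,i},\theta_{\nu,i})$ converges to a single point uniformly in $i$. Translate so that $x_{\nu,i}\to0$. Put
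\[
g_{\nu,i}(x)=G(x,\theta_{\nu,i})-G(x,\theta_{\nu,0}).
\]
From now on we pass to subsequences in $\nu$ freely. All statements are meant for large $\nu$, all $1\le i\le\nu$, and all $x$ in a neighborhood of $0$ that does not depend on $\nu$ or $i$. The symbol $\lesssim$ hides a constant independent of $\nu,i,x$.

Let $\R\{x,t\}$ be the ring of convergent power series, which is local and Noetherian. An \emph{array} is a family of functions of the form
\begin{equation}\label{eq:array}
A_{\nu,i}(x)=\sum_{a=1}^mb^a_{\nu,i}\,u_a(x,t_{\nu,i}).
\end{equation}
Here $t$ is any finite tuple of variables, $u_a\in\R\{x,t\}$, the numbers $b^a_{\nu,i}$ are uniformly bounded, and $t_{\nu,i}\to0$ uniformly in $i$. Every array satisfies $|A_{\nu,i}(x)|\lesssim1$, and $(g_{\nu,i})$ is an array.

\emph{Step 2: normalization.} We claim that for any array $A$, along a subsequence, one of the following holds.
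\begin{enumerate}[(A)]
\item $A_{\nu,i}=0$ for all $i$.
\item $A_{\nu,i}=\delta_\nu A'_{\nu,i}$, where $A'$ is an array and the $\delta_\nu$ are positive and bounded. Moreover, there are indices $i_\nu$, tuples $\tau_\nu\to0$ and a series $\Phi\in\R\{x,\tau\}$ with $\Phi(x,0)\not\equiv0$ such that $A'_{\nu,i_\nu}(x)=\Phi(x,\tau_\nu)$.
\end{enumerate}
Factoring out finitely many Taylor coefficients, as we do now, is a device from subanalytic geometry~\cite{DvdD}. Expand the vector $u=(u_1,\dots,u_m)$ as $\sum_\beta c_\beta(t)x^\beta$ with $c_\beta\in\R\{t\}^m$. By Noetherianity, there is a finite set $J$ such that the $c_\beta$ with $\beta\in J$ generate all the others over $\R\{t\}$. Let $N$ be the submodule of $\R\{x,t\}^m$ that they generate. Then $u$ lies in $N$ modulo every power of the maximal ideal. Krull's intersection theorem, applied to $\R\{x,t\}^m/N$, gives $u\in N$. Write $u=\sum_{\beta\in J}v_\beta c_\beta$ with $v_\beta\in\R\{x,t\}$. Then
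\[
A_{\nu,i}(x)=\sum_{\beta\in J}e^\beta_{\nu,i}\,v_\beta(x,t_{\nu,i}),\qquad e^\beta_{\nu,i}=\langle b_{\nu,i},c_\beta(t_{\nu,i})\rangle.
\]
By Eq.~\eqref{eq:array}, $e^\beta_{\nu,i}$ is the Taylor coefficient of $x^\beta$ in $A_{\nu,i}$.

Let $\delta_\nu=\max_i\max_{\beta\in J}|e^\beta_{\nu,i}|$, attained at $i=i_\nu$. These numbers are bounded. If they vanish along a subsequence, then (A) holds. Otherwise $A'=A/\delta_\nu$ is an array. Along a subsequence, the vector $(e^\beta_{\nu,i_\nu}/\delta_\nu)_{\beta\in J}$ converges to a nonzero limit. Let $\tau_\nu$ consist of $t_{\nu,i_\nu}$ and the difference between this vector and its limit. Then $A'_{\nu,i_\nu}(x)=\Phi(x,\tau_\nu)$ for a fixed series $\Phi$. The Taylor coefficients of $\Phi(x,0)$ are the limits of those of $A'_{\nu,i_\nu}$, so one of them is nonzero. This proves (B).

\emph{Step 3: successive division.} For $l=0,1,\dots$ we construct the following objects, indexed by $j\le l$:
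\begin{itemize}
\item indices $i_{\nu,j}$, with which we define $H^l_\nu=\max_{j\le l}|g_{\nu,i_{\nu,j}}|$;
\item functions $\varphi_{\nu,j}(x)=\Phi_j(x,\tau_{\nu,j})$, where $\tau_{\nu,j}\to0$ and $\Phi_j(x,0)\not\equiv0$.
\end{itemize}
Let $\alpha_j$ be the initial exponent of $\Phi_j(x,0)$, as defined in Lemma~\ref{lem:division}, and let $E_l=\bigcup_{j\le l}(\alpha_j+\N^q)$. We also construct numbers $\Delta^l_\nu>0$ and an array $A^l$ whose Taylor coefficients vanish on $E_l$, such that
\begin{align}
|\Delta^l_\nu\varphi_{\nu,j}|&\lesssim H^l_\nu\qquad(j\le l),\label{eq:inv1}\\
|g_{\nu,i}-\Delta^l_\nu A^l_{\nu,i}|&\lesssim H^l_\nu\qquad(1\le i\le\nu).\label{eq:inv2}
\end{align}
We start with $\Delta^0_\nu=1$, $A^0=g$ and $H^0_\nu=0$.

Given stage $l$, apply Step 2 to $A^l$. In case (A), stop. In case (B), put
\[
i_{\nu,l+1}=i_\nu,\qquad\Phi_{l+1}=\Phi,\qquad\varphi_{\nu,l+1}=A'_{\nu,i_\nu},\qquad\Delta^{l+1}_\nu=\delta_\nu\Delta^l_\nu.
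\]
Eq.~\eqref{eq:inv1} persists for $j\le l$ because $\delta_\nu$ is bounded. For $j=l+1$ it follows from Eq.~\eqref{eq:inv2} with $i=i_\nu$. Now apply Lemma~\ref{lem:division} to each series in the representation of $A'$, with divisors $\Phi_1,\dots,\Phi_{l+1}$ and with all auxiliary variables collected in one tuple. This gives arrays $Q^j$ and $A^{l+1}$ with
\[
A'_{\nu,i}=\sum_{j\le l+1}Q^j_{\nu,i}\,\varphi_{\nu,j}+A^{l+1}_{\nu,i},
\]
where the Taylor coefficients of $A^{l+1}$ vanish on $E_{l+1}$. Multiply by $\Delta^{l+1}_\nu$. The left side becomes $\Delta^l_\nu A^l_{\nu,i}$, and by Eq.~\eqref{eq:inv1} the sum becomes $\lesssim H^{l+1}_\nu$ in absolute value. Hence Eq.~\eqref{eq:inv2} holds at stage $l+1$.

The Taylor coefficients of $\Phi_{l+1}(x,0)$ are limits of those of $A^l_{\nu,i_\nu}/\delta_\nu$, so they vanish on $E_l$. Thus $\alpha_{l+1}\notin E_l$, and the monomial ideals $(x^{\alpha_1},\dots,x^{\alpha_l})$ increase strictly with $l$. By Hilbert's basis theorem, the construction stops at some finite stage $l$.

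\emph{Step 4: contradiction.} At that stage $A^l=0$, so Eq.~\eqref{eq:inv2} reads $|g_{\nu,i}|\le C_0H^l_\nu$ for a constant $C_0$. Evaluate this at $x_{\nu,i}$, which is allowed for large $\nu$:
\[
1\le C_0^2\sum_{j\le l}\frac{g_{\nu,i_{\nu,j}}(x_{\nu,i})^2}{g_{\nu,i}(x_{\nu,i})^2}.
\]
Summing over $i\notin\{i_{\nu,1},\dots,i_{\nu,l}\}$ and using Eq.~\eqref{eq:star} gives $\nu-l\le C_0^2l/4$. This is false for large $\nu$. Hence $s<\infty$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
Take $k\ge4$ equally spaced points $x_j$ on the unit circle. Put $f_0=0$ and $f_j(x)=(\langle x_j,x\rangle-\cos(2\pi/k))_+$. Then $f_i(x_j)=0$ for $i\ne j$ and $f_j(x_j)\ge c/k^2$. This is a star of cost at most $Ck^5$. So $cn^{1/5}\le s(n)\le4n$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sqrt}]
Put $\varrho(v,\delta)=(v_1^6+v_2^2+\delta^6)^{1/6}$. The function $\Gamma$ is analytic off the origin and satisfies $|\Gamma|\le\sqrt3$. The dilation $(v_1,v_2,\delta)\mapsto(v_1/r,v_2/r^3,\delta/r)$ leaves $\Gamma$ unchanged and divides $\varrho$ by $r$.

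\emph{Lower bound.} Let $m\ge1$, $\rho=c2^{-m}$ and $\delta=\rho^{m+1}$. Take the zero function as center, and for $\omega\in\{0,1\}^m$ put
\[
x_\omega=\Big(\sum_{l=1}^m\omega_l\rho^l,\ \sum_{l=1}^m\omega_l\rho^{3l}\Big),\qquad f_\omega=\delta\,\Gamma(\cdot-x_\omega,\delta).
\]
All heights equal $\delta$. Suppose that $\omega$ and $\omega'$ first differ at $l$. Then $v=x_{\omega'}-x_\omega$ satisfies $v_1=\pm\rho^l(1+O(\rho))$ and $v_2=\pm\rho^{3l}(1+O(\rho))$, with the same sign. Hence $|\Gamma(v,\delta)|\le C\rho$. For small $c$ we obtain a star of size $2^m$ and cost $2^m\delta^{-2}=e^{O(m^2)}$. So $\log s(n)\ge c\sqrt{\log n}$ for large $n$.

\emph{Upper bound.} Let $n$ be large and $\eta=\exp(-\sqrt{\log n})$. Consider a star of cost at most $n$, with $f_i=\lambda_i\Gamma(\cdot-a_i,\delta_i)$. To \emph{thin} the star means to keep at least a fraction $\eta^C$ of its indices. We thin a bounded number of times, and it suffices to show that at most $e^{O(\sqrt{\log n})}$ indices remain. We may assume that at least three remain at each stage. We use twice that a directed graph with out-degrees at most $\Delta$ has an independent set containing at least a fraction $1/(2\Delta+1)$ of its vertices.

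By Eq.~\eqref{eq:star}, for each $i$ at most $\eta^{-2}$ indices $j\ne i$ satisfy $|f_i-f_0|(x_j)>\eta h_j$. After thinning,
\begin{equation}\label{eq:strong}
|f_i-f_0|(x_j)\le\eta h_j\qquad(i\ne j).
\end{equation}
Then $n^{-1/2}\le h_j\le2|f_j-f_i|(x_j)\le2\sqrt3(\lambda_i+\lambda_j)$, so at most one $\lambda_i$ is below $n^{-1/2}/7$. Thin so that all $\lambda_i$ lie in $[\lambda,(1+\eta)\lambda]$ for some $\lambda\ge n^{-1/2}/7$. Now $h_j=O(\lambda)$, and $f_0(x_j)=O(\lambda)$ by Eq.~\eqref{eq:strong}. Thin so that all $f_0(x_j)/\lambda$ lie within $\eta$ of one number $\gamma$. Eq.~\eqref{eq:strong} then gives
\begin{equation}\label{eq:const}
\Gamma(x_j-a_i,\delta_i)=\gamma+O(\eta)\qquad(i\ne j).
\end{equation}
Since $\delta_j\ge\lambda_j$, the numbers $\varrho(x_j-a_j,\delta_j)$ lie in $[\lambda,2]$. Thin so that they lie in $[r,2r]$ with $r\ge\lambda$, and apply the dilation by $r$. Now each $(x_j-a_j,\delta_j)$ belongs to $\Sigma=\{1\le\varrho\le2\}$, and the first coordinates of the $x_j$ lie in an interval of length $7\sqrt n$.

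We claim that a square $x^*+[0,\frac18]^2$ contains $O(1)$ of the points $x_j$. Consider the functions $y\mapsto\mu\Gamma(y+w,\delta)$ on $[0,\frac18]^2$, with $\mu\in[1,2]$ and $(w,\delta)\in\Sigma-[0,\frac18]^2\times\{0\}$. Every point of $\Sigma$ has a coordinate of absolute value above $\frac12$, so the argument of $\Gamma$ is never zero. This class is thus a multiple of a fixed analytic model, and has a finite weighted star number $s_0$ by Theorem~\ref{thm:analytic}. It contains $f_i(x^*+\cdot)/\lambda$ whenever $x_i$ is in the square. Suppose that the square contained $s_0+2$ of the points, and take the function attached to one of them as a new center. By Eq.~\eqref{eq:strong}, the other $s_0+1$ indices would give terms of at most $(4\eta)^2$ in Eq.~\eqref{eq:star}. For large $n$ they would form a star, which is impossible.

The claim shows that for each $i$ only $O(\eta^{-4})$ indices $j$ satisfy $\varrho(x_j-x_i,0)\le1/\eta$. After a last thinning, no such pair with $i\ne j$ remains. Let $v=x_j-x_i$ and dilate by $\varrho(v,0)$. Then $(x_j-a_i,\delta_i)$ and $(v,0)$ are at distance $O(\eta)$. Since $\Gamma$ is Lipschitz near $\{\varrho=1\}$, Eq.~\eqref{eq:const} gives $\Gamma(v,0)=\gamma+O(\eta)$. The same holds for $-v$, and $\Gamma(\cdot,0)$ is odd. Hence $\Gamma(v,0)=O(\eta)$. Every difference $v$ of two remaining points therefore satisfies
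\[
v_2=v_1^3(1+O(\eta)),\qquad|v_1|\ge1.
\]

Take three points whose first coordinates have consecutive gaps $b,b'>0$. The differences of their second coordinates add up, so $(b+b')^3=(b^3+b'^3)(1+O(\eta))$. This forces $\min(b,b')\le C\eta(b+b')$. Any set of first coordinates with diameter $\Delta$ therefore splits into two sets of diameter at most $C\eta\Delta$, one near each end. The initial diameter is at most $7\sqrt n$, and all gaps are at least $1$. After $O(\log n/\log(1/\eta))=O(\sqrt{\log n})$ rounds of splitting, only single points are left. So at most $2^{O(\sqrt{\log n})}$ indices remain.
\end{proof}

\subsection{Proofs on generalization analysis}

\begin{proof}[Proof of Lemma~\ref{lem:erm}]
The excess losses $g_f(x,y)=\ell(f(x),y)-\ell(f^*(x),y)$ take values in $[-2L,2L]$. Put $T(g)=L^2\sup\{P(f-f^*)^2:g_f=g\}$. Then $\operatorname{Var}g\le T(g)\le L^2B\,Pg$ by Eq.~\eqref{eq:bern}. By contraction,
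\[
\E R_n\{g:T(g)\le r\}\le L\psi_n(r/L^2)\le\sqrt{Kr/n}+LK/n.
\]
The right side, multiplied by $L^2B$, is sub-root with fixed point at most $c(B,L)K/n$. Since $P_ng_{\hat f_n}\le1/n$, Lemma~\ref{lem:bbm} gives the first assertion. In the model defining $M_n$, the square loss has $L=6$, and Eq.~\eqref{eq:bern} holds with equality for $B=1$. Integrating over $t$ gives the second assertion.
\end{proof}

The lower bounds rest on the following lemma, which needs no assumption on the pseudo-dimension.

\begin{lemma}\label{lem:lower}
If $s(n)\ge1$, then $mM_m\ge c\log(2+s(n))$ for some $m\le n$. If $\F$ is closed under shrinking, one can take $m=n$.
\end{lemma}

\begin{proof}
From a star of size $s(n)$ and cost at most $n$, keep the $k=\lfloor\sqrt{s(n)}\rfloor$ indices with the largest heights. Their cost $u$ satisfies $k/4\le u\le n/k$. Put $a=\max(1,\log k)\le k$ and $m=\lceil ua\rceil\le n$. If $\F$ is closed under shrinking, first multiply the whole star by a factor in $(0,1]$ so that $ua=n$.

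Let $P$ give mass $1/(uh_j^2)$ to $x_j$. Eq.~\eqref{eq:star} gives, for distinct $i,j\ge1$,
\[
\frac1u\le\|f_i-f_0\|_P^2\le\frac5{4u},\qquad\|f_i-f_j\|_P^2\ge\frac1{2u}.
\]
The last inequality uses only the points $x_i$ and $x_j$. Let $Y\in\{-2,2\}$ have conditional mean $f_i(X)$. For means $b,b'\in[-1,1]$, the Kullback--Leibler divergence between the laws of $Y$ is at most $(b-b')^2/(4-b'^2)\le(b-b')^2/3$. The law of $m$ examples under $f_i$ thus has divergence at most $\frac5{12}(a+4/k)$ from their law under $f_0$.

If $k\ge16$, this is at most $\frac12\log k$. By Lemma~\ref{lem:fano}, every test among $f_1,\dots,f_k$ then has worst-case error probability at least $1/4$. If $k<16$, the divergence is bounded, so every test between $f_0$ and $f_1$ has worst-case error probability at least $c$. In both cases the separation gives $M_m\ge c/u$, and hence $mM_m\ge ca\ge c\log(2+s(n))$.
\end{proof}

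\begin{proof}[Proof of Theorem~\ref{thm:char}]
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are Lemma~\ref{lem:doubling}, Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:erm}. Taking the square loss gives (iv)$\Rightarrow$(v). The same results give the upper bound in Eq.~\eqref{eq:twosided}. Letting $n\to\infty$ in Lemma~\ref{lem:lower} gives the lower bound, and hence (v)$\Rightarrow$(i).

The class consisting of $0$ and the $k$ point indicators on a set of $k$ points has $s=k$ and $D\le\log(k+1)$. For $k\ge2$ it satisfies $\sup_nnM_n\le C\log s$.

For the other extreme, let $m$ be large. Take $N=\lceil e^m\rceil$ functions on $C_1m$ points, with all values independent and uniform on $[-1,1]$. If the integer $C_1$ is large, Hoeffding's inequality shows that with probability at least $3/4$ all pairwise distances under the uniform measure are at least $1/2$. Fano's inequality then gives $M_n\ge c$ for $n=\lfloor cm\rfloor$.

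Since heights are at most $2$, a star of size $k$ requires $\sum_{j\ne i}(f_i-f_0)^2(x_j)\le1$ for each $i$. Fix distinct functions and points, and condition on $f_0$. These $k$ events are then independent. By the formula for the volume of a Euclidean ball, each has probability at most $(C/\sqrt k)^{k-1}$. So a star of size $k$ exists with probability at most
\[
N^{k+1}(C_1m)^k(C/\sqrt k)^{k(k-1)}.
\]
This is below $1/2$ for $k=\lceil C_2m/\log m\rceil$ with $C_2$ large. We obtain a class with $s\le C_2m/\log m$ and $\sup_nnM_n\ge cm\ge cs\log s$. By Eq.~\eqref{eq:twosided}, $s\to\infty$ as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Lemma~\ref{lem:lower} gives the lower bounds. By Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:erm}, least squares with $m\le n$ examples has risk at most $Cd\log(2+s(m))/m$, and $s(m)\le s(n)$. The two rates follow from Propositions~\ref{prop:relu} and~\ref{prop:sqrt}.
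\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Part (a) combines Theorem~\ref{thm:analytic} and Lemma~\ref{lem:erm}.

For (b), let $\Hc$ be the class in Lemma~\ref{lem:lrs}. Then $\Hc/4$ is an analytic model, so $D'=D(\Hc/4)$ is finite by Theorem~\ref{thm:analytic} and Lemma~\ref{lem:doubling}. Fix the sample, and for $\rho>0$ put $Z=R_n\{h\in\Hc:\|h\|_{P_n}\le\rho\}\ge0$. Eq.~\eqref{eq:local} holds for this ball with $K_0=D'$, by the same iteration. So $\E_\sigma Z^2\le CD'\rho^2/n$ by Lemma~\ref{lem:dudley}. Since $\Hc$ is closed under shrinking, $R_nh\le Z\max(1,\|h\|_{P_n}/\rho)$ for every $h\in\Hc$. Therefore
\[
\sup_{h\in\Hc}\big(2R_nh-cP_nh^2\big)\le2Z+\frac{Z^2}{c\rho^2}.
\]
Take $\E_\sigma$ and let $\rho\to0$. The expected supremum is at most $CD'/n$, and Lemma~\ref{lem:lrs} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}
The weighted star number decides whether a bounded class has a logarithm-free local Rademacher complexity, and whether it can be learned at the rate $1/n$ uniformly over input distributions. It is finite for all analytic models on compact sets, so for them the logarithm produced by covering numbers is unnecessary. For a single ReLU neuron the logarithm is necessary, and intermediate rates occur even for algebraic models.

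Three questions remain open. The first is to bound the doubling dimension of a smooth network explicitly in terms of its size. The second is whether the factor $\log\log(16s)$ in Eq.~\eqref{eq:twosided} is needed. The third is to list all distribution-free rates of semialgebraic models.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\section{Lemmas}
The following results are known.

\begin{lemma}[Entropy integral; {\cite[Section 2.2]{VW}}]\label{lem:dudley}
If $0\in\G$ and $\sup_{g\in\G}\|g\|_{P_n}\le\rho$, then
\[
\big(\E_\sigma(R_n\G)^2\big)^{1/2}\le\frac C{\sqrt n}\int_0^\rho\sqrt{1+\log\Nc(\epsilon,\G,P_n)}\,d\epsilon.
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem 2.6.7]{VW}}]\label{lem:vc}
Let $\G$ have pseudo-dimension at most $d$, where $d\ge1$, and an envelope $F$ with $\|F\|_Q\le A$. Then $\log\Nc(\epsilon,\G,Q)\le Cd\log(2A/\epsilon)$ for $0<\epsilon\le A$.
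\end{lemma}

\begin{lemma}[Symmetrization and contraction; see \cite{BBM,LT}]\label{lem:contraction}
We have $\E\sup_{g\in\G}(P_n-P)g\le2\E R_n\G$. If $\phi_1,\dots,\phi_n$ are $L$-Lipschitz, then $\E_\sigma\sup_{g\in\G}\frac1n\sum_i\sigma_i\phi_i(g(X_i))\le L\E_\sigma R_n\G$.
\end{lemma}

A nonnegative nondecreasing function $\psi$ is \emph{sub-root} if $\psi(r)/\sqrt r$ is nonincreasing.

\begin{lemma}[{\cite[Theorem 3.3]{BBM}}]\label{lem:bbm}
Let the functions in $\G$ take values in $[-b,b]$, and suppose that $\operatorname{Var}g\le T(g)\le B\,Pg$ for all $g\in\G$. Let $\psi$ be sub-root with fixed point $r^*$, and suppose that $\psi(r)\ge B\,\E R_n\{g:T(g)\le r\}$ for $r\ge r^*$. Then with probability at least $1-e^{-t}$, every $g\in\G$ satisfies
\[
Pg\le2P_ng+\frac{Cr^*}{B}+\frac{C(b+B)t}{n}.
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem 3]{LRS}}]\label{lem:lrs}
Let $\Hc=\{\lambda(f_1-f_2)+\mu(f_3-f_4):f_i\in\F,\ \lambda,\mu\in[0,1]\}$. For the square loss and $|Y|\le2$, if the minimizers exist, the two-step estimator satisfies
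\[
\E\Ec(\tilde f_n)-\min_{f\in\F}\Ec(f)\le C\,\E\sup_{h\in\Hc}\big(2R_nh-cP_nh^2\big).
\]
\end{lemma}

\begin{lemma}[Testing bounds; see {\cite[Chapter 2]{Tsy}}]\label{lem:fano}
Suppose that the Kullback--Leibler divergence of each of $Q_1,\dots,Q_k$ from $Q_0$ is at most $I$. If $k\ge2$, every test among $Q_1,\dots,Q_k$ has worst-case error probability at least $1-(I+\log2)/\log k$. Every test between $Q_0$ and $Q_1$ has worst-case error probability at least $e^{-I}/4$.
\end{lemma}

The last lemma is the Grauert--Hironaka division theorem~\cite{Gra}, in a form with parameters. We include the short standard proof. Here $\N$ contains $0$.

\begin{lemma}\label{lem:division}
Order $\N^q$ by total degree, and lexicographically within each degree. The \emph{initial exponent} of a nonzero series in $x$ is its least exponent with a nonzero coefficient. Let $\Phi_1,\dots,\Phi_l\in\R\{x,t\}$, where $\Phi_j(x,0)\not\equiv0$ has initial exponent $\alpha_j$. Then every $u\in\R\{x,t\}$ can be written as $u=\sum_jw_j\Phi_j+w_0$ with $w_0,\dots,w_l\in\R\{x,t\}$, where no monomial of $w_0$ is divisible by any $x^{\alpha_j}$.
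\end{lemma}

\begin{proof}
Normalize the coefficient of $x^{\alpha_j}$ in $\Phi_j(x,0)$ to $1$. For radii $\rho\in(0,\infty)^q$ and $\zeta>0$, use the Banach algebra norm
\[
\Big\|\sum c_{\alpha\gamma}x^\alpha t^\gamma\Big\|=\sum|c_{\alpha\gamma}|\rho^\alpha\zeta^{|\gamma|}.
\]
First choose $\rho_1\ll\dots\ll\rho_q$ so that $x^{\alpha_j}$ dominates the other terms of the same degree in $\Phi_j(x,0)$. Next shrink all the $\rho_i$ by a common factor, and finally take $\zeta$ small. In this way we obtain $\|u\|<\infty$ and $\|\Phi_j-x^{\alpha_j}\|\le\rho^{\alpha_j}/2$ for every $j$.

Sorting the monomials of $u$ gives $u=\sum_jw_jx^{\alpha_j}+w_0$, with $w_0$ as required and $\sum_j\|w_j\|\rho^{\alpha_j}+\|w_0\|=\|u\|$. Then $u-\sum_jw_j\Phi_j-w_0$ has norm at most $\|u\|/2$. Repeat the procedure with this remainder and sum the resulting series, which converge geometrically.
\end{proof}

\end{document}
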